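# The Least Action Needed to Omit a True Edge from a Sparse SDE with Unit Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the Girsanov action of a fitted drift can be when it omits a true edge of constant strength. The true system is a $D$-dimensional SDE with identity diffusion, bounded in-degree, and uniformly bounded drift derivatives. Strength is root-mean-square sensitivity along the process, and the fitted drift may be dense. For Lipschitz Jacobians, the smallest possible action has exact order $D^{-1/3}$. For Hölder smoothness $\beta>1$, the order is $D^{-1/(1+\min(\beta,2))}$. It becomes $D^{-1/(1+\min(\beta,3))}$ when every coordinate has bounded mean speed. The lower bounds follow from a sharp estimate for the Fisher information of one coordinate. For regular candidates and a fixed signal margin, they give oracle graph recovery without a coverage assumption. In the matching examples, the other coordinates reconstruct the omitted parent from a single snapshot. A further example reaches action $O(D^{-1/5})$ using three fixed analytic mechanisms. A bound on the $\ell^1$ norm of a regular candidate's gradient removes the dependence on dimension.

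## 1 Introduction

A fitted drift can discard a strong parent at little cost in action. It only has to infer the parent's current value from the other coordinates. Independent noise limits this substitution, because the parent receives fresh increments that its children have had little time to record. We ask how much protection that noise provides as the system grows.

The question comes from the oracle analysis of PLACID (Anonymous, 2027). Theorem A.1 of that paper assumes a lower bound on the occupation density and a Lipschitz error Jacobian. It converts action $\varepsilon$ into a uniform derivative error of order $\varepsilon^{1/(D+4)}$, and the authors caution that this may say little at $D=50$. For fixed accuracy, smoothness, horizon, and interior radius, its constants require $\varepsilon\le e^{-\Omega(D\log D)}$. The exponent cannot be improved for supremum scores: where the density is bounded, the standard bump $h^2\phi(z/h)$ has derivative of order $h$ and action $O(h^{D+4})$.

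The same paper also considers an integrated sensitivity score, for which it gives only a negative example. We find the exact dimension dependence for that score in sparse systems with identity diffusion. Our contributions are:

- Matching bounds on the action needed to omit an edge of constant strength, for every smoothness $\beta>1$, with or without a bound on mean speed.
- A coverage-free recovery theorem for regular candidates under a fixed signal margin. With Lipschitz Jacobians, action $cD^{-1/3}$ suffices, and this order is optimal.
- An analytic example, with no dimension-dependent coefficients, whose omission cost is $O(D^{-1/5})$.
- A dimension-free derivative bound for regular candidates with bounded $\ell^1$ gradient norm, which bounded input-group and downstream weight norms enforce.

## 2 Related Work

Bento et al. (2010) recover sparse linear SDE networks under eigenvalue and incoherence conditions on the stationary covariance. Bento et al. (2011) prove observation-time lower bounds, logarithmic in the dimension, for a sparse nonlinear class with covariance bounded below. Our question is how much nondegeneracy the dynamics force when none is assumed. The omission cost is a population leave-one-covariate-out importance (Lei et al., 2018). In regression it can vanish for an active variable. Here the covariate law is generated by the drift itself.

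The closest analytic result is the integration by parts formula of Wang (2014, Theorem 3.1). Applied on a window of length $\tau$, it bounds the Fisher information of a coordinate with $d$ children by $C(\tau^{-1}+d\tau)$. This gives a constant for bounded out-degree and $O(\sqrt D)$ in general, which is the best earlier bound we know for our classes. We start from that formula and from its mean-zero time profile, used there for Hamiltonian systems. We obtain the optimal exponents by cancelling the effect on the children with noise from *before* the window. This step uses the Skorokhod integral (Nualart, 2006) and, for $\beta<2$, the Itô–Tanaka trick (Flandoli et al., 2010).

Our examples concern tracking a fluctuating input, as do the sensing limits of Mora & Nemenman (2019). Their filter uses the observation history, whereas a drift sees only the present state. Our decoders adapt random Fourier features (Rahimi & Recht, 2007), multiscale phase estimation (Kitaev, 1995; Kimmel et al., 2015), and the effective-dimension analysis of ridge regression (Caponnetto & De Vito, 2007).

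## 3 Oracle Framework

### 3.1 Dynamics, action, and edge scores

Let
$$dZ_t=\mu(Z_t)\,dt+dW_t,\qquad 0\le t\le T,$$
in $\mathbb R^D$, with $Z_0$ independent of $W$. A *system* consists of the drift and an arbitrary initial law. Write $\|f\|_\rho^2=T^{-1}\int_0^T\mathbb E f(Z_t)^2\,dt$. For a $C^1$ candidate drift $\tilde\mu$, define
$$\mathcal A(\tilde\mu)=\frac T2\sum_j\|\tilde\mu_j-\mu_j\|_\rho^2,\qquad S_{ij}(\tilde\mu)=\|\partial_i\tilde\mu_j\|_\rho .$$
The action $\mathcal A$ is the path relative entropy whenever Girsanov's theorem applies, for instance when $\tilde\mu-\mu$ is bounded. The *strength* of the edge $i\to j$ is $S_{ij}(\mu)$.

### 3.2 Sparse drift classes

Fix $\beta>1$ and write $\beta=m+\alpha$, with $m\ge1$ an integer and $0<\alpha\le1$.

**Assumption 3.1 (Sparsity and smoothness).** Each $\mu_j$ depends on a set $\mathrm{pa}(j)$ of at most $k$ coordinates. Its partial derivatives of orders $1,\dots,m$ are bounded by $L$. Those of order $m$ are $\alpha$-Hölder with constant $L$.

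**Assumption 3.2 (Bounded mean speed).** $\mathbb E|\mu_j(Z_t)|\le L$ for all $j$ and $t\le T$.

Let $\mathcal F_D$ be the class of systems satisfying Assumption 3.1, and $\mathcal F_D^{\rm sp}$ the class satisfying both assumptions. Out-degrees are unrestricted. The case $\beta=2$ means a bounded Lipschitz Jacobian, entry by entry. Set
$$\gamma=\frac1{1+\beta_*},\qquad \beta_*=\begin{cases}\min(\beta,2)&\text{for }\mathcal F_D,\\ \min(\beta,3)&\text{for }\mathcal F_D^{\rm sp}.\end{cases}$$

Put $\nu=\min(\beta-1,1)$. A candidate is *regular* if every $\partial_i\tilde\mu_j$ is bounded by $L$ and is $\nu$-Hölder in $z_i$ with constant $L$. It need not be sparse. Constants $c,C>0$ depend only on $\beta,k,L,T$ and any displayed subscripts.

## 4 How Much Action Does a Missing Edge Cost?

### 4.1 The exact order

For either class, let $\kappa_D$ be the infimum of $\mathcal A(\tilde\mu)$ over all systems in the class, all pairs $i\ne j$ with $S_{ij}(\mu)\ge\frac12$, and all $C^1$ candidates with $\partial_i\tilde\mu_j\equiv0$.

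**Theorem 4.1 (Least action of an omission).** *Let $\beta>1$, $k\ge3$, and $L\ge4$. For either class and every $D\ge2$,*
$$cD^{-\gamma}\le\kappa_D\le CD^{-\gamma}.$$

Appendix A.3 proves the lower bound, and Section 5 supplies the upper bound. The restriction $\beta>1$ is necessary. The rapidly oscillating sine in Proposition 4.5 of Anonymous (2027), placed in the true drift, can be omitted at arbitrarily small cost already when $D=2$.

### 4.2 Noise replaces the coverage assumption

Define the Fisher information of coordinate $i$ by
$$I_i(t)=\sup\{(\mathbb E\,\partial_iF(Z_t))^2:\ F\in C_b^1,\ \mathbb EF(Z_t)^2\le1\}.$$
For a smooth positive density $p_t$, it equals $\mathbb E|\partial_i\log p_t(Z_t)|^2$. It limits how precisely the other coordinates can locate $Z_{t,i}$.

**Theorem 4.2 (Fisher information of one coordinate).** *For every system in either class and $0<t_0\le t\le T$,*
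$$\max_i I_i(t)\le C_{t_0}D^{\gamma}.$$
*The order $D^\gamma$ is attained when $k\ge3$ and $L\ge4$.*

The bound is proved in Appendices A.1 and A.2, and sharpness in Section 5. The proof shifts coordinate $i$ during a final window of length $\tau$, at cost $\tau^{-1}$. Keeping every other endpoint fixed costs $O(D\tau^{\beta_*})$. Balancing these costs gives $\gamma$.

### 4.3 Oracle recovery and its limit

**Theorem 4.3 (Coverage-free recovery).** *For every $\eta>0$ there is $c_\eta>0$ such that, for every system in either class and every regular candidate,*
$$\mathcal A(\tilde\mu)\le c_\eta D^{-\gamma}\quad\Longrightarrow\quad\max_{i,j}\|\partial_i(\tilde\mu_j-\mu_j)\|_\rho\le\eta .$$
*If every true edge has strength above $2\eta$, then $\{(i,j):S_{ij}(\tilde\mu)>\eta\}$ is the true graph for every such candidate.*

*Conversely, let $\beta\ge2$, $k\ge3$, $L\ge4$, and let $D$ be large. Some system in $\mathcal F_D$ has all edge strengths at least $\frac12$ and admits a regular candidate of action at most $CD^{-1/3}$ that omits an edge. The drift error is bounded, and each of its components has a $2$-Lipschitz gradient.*

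Appendix A.3 proves the first part. The second follows from Proposition 5.1(a), and it meets the Euclidean smoothness hypothesis used for PLACID. By Pinsker's inequality, the total variation distance between these two models tends to zero given $o(D^{1/3})$ independent, continuously observed trajectories.

### 4.4 What bounded input groups change

**Proposition 4.4 (A dimension-free bound).** *Let the system lie in $\mathcal F_D$. If $\tilde\mu$ is regular and $\sup_z\sum_a|\partial_a\tilde\mu_j(z)|\le\Lambda$, then*
$$\max_i\|\partial_i(\tilde\mu_j-\mu_j)\|_\rho\le C_\Lambda\,\mathcal A(\tilde\mu)^{\min(\nu/4,\,1/6)}.$$

The proof is in Appendix A.4. For a PLACID branch with input groups $w_{ja}$ and downstream gradient bound $C_j$, Proposition 4.6 of Anonymous (2027) permits $\Lambda=C_j\sum_a\|w_{ja}\|_2$. Along any sequence of regular candidates that omit an edge of constant strength at vanishing action, this product must therefore diverge.

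## 5 Constructions

Each example has a Brownian source $X$ and a target
$$dO=\sin X\,dt+dW .$$
Every coordinate has its own independent noise. Coordinates entering the drift periodically, together with $O$, are called angles. The systems are stationary when angles are read modulo $2\pi$. In particular $X$ is uniform, so $X\to O$ has strength $1/\sqrt2$.

A *decoder* is a function $g$ of the coordinates other than $X$ and $O$, periodic in the angles. Its *error* is $\epsilon^2=\mathbb E(g(Z_t)-\sin X_t)^2$. Replacing the drift of $O$ by $g$ omits the edge at action $T\epsilon^2/2$. Measurable decoders suffice, since $C_c^\infty$ is dense in $L^2$ of the occupation law of the remaining coordinates. Independent Brownian motions pad an example to any larger dimension, and $g=0$ handles bounded $D$.

A good decoder also forces large Fisher information. After smooth approximation of $g$, the function $F=\cos x\,(\sin x-g)$ has $\mathbb E\,\partial_xF\ge\frac12-\epsilon$ and $\mathbb EF^2\le\epsilon^2$. Hence $I_X(t)\ge c\epsilon^{-2}$ for small $\epsilon$.

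### 5.1 Clock sensors

Each sensor multiplies the source by a rotating phase:
$$d\Theta_l=\omega_l\,dt+dW,\qquad dY_l=(-Y_l+\sin X\cos\Theta_l)\,dt+dW. \tag{1}$$
The snapshot then holds noisy Fourier coefficients of the recent source path.

**Proposition 5.1.** *Let $\beta>1$, $k\ge3$, $L\ge4$, and $N\ge1$.*

*(a) Some system in $\mathcal F_{2N+2}$ has all edge strengths at least $\frac12$ and a bounded smooth decoder with error at most $CN^{-1/3}$ and $\sup(|\nabla g|+\|\nabla^2g\|_{\rm op})\le CN^{-1/12}$.*

*(b) Some system in $\mathcal F^{\rm sp}_{3N+2}$ has a decoder with error at most $CN^{-1/4}$.*

Appendix B.1 gives the proof. Part (a) uses speeds that grow with $N$. In part (b), each clock is fast only a small fraction of the time.

### 5.2 Phase sensors

A drift of finite smoothness can instead record the source in small spatial oscillations.

**Proposition 5.2.** *Let $\beta>1$, $k\ge2$, $L\ge4$, and $D\ge2$. Some system in $\mathcal F_D^{\rm sp}$ has $\sup_{j,z}|\mu_j(z)|\le1$ and a decoder with error at most $CD^{-1/(1+\beta)}$.*

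Appendix B.2 gives the proof. Proposition 5.2 covers $\beta=\beta_*$, and Proposition 5.1 covers $\beta>\beta_*$. Together they prove the upper bound in Theorem 4.1 and the sharpness in Theorem 4.2.

### 5.3 Reference sources

Polynomial decay persists without fast clocks or fine oscillations.

**Theorem 5.3 (Fixed analytic mechanisms).** *For every $D\ge2$, some system has a decoder with error at most $CD^{-1/5}$ and uses only drift components of the forms*
$$0,\qquad\sin x,\qquad-y+\sin x\sin x',$$
*where $x=x'$ is allowed. Its speeds $|\mu_j(Z_t)|$ have Gaussian tails, uniformly in $j$, $t$, and $D$.*

The system contains independent copies of the source, and sensors store inner products between their histories. The present values of the copies are visible. One snapshot thus contains a training set for predicting the endpoint of a path from those inner products. Appendix B.3 analyzes this regression.

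## 6 Discussion and Conclusion

For sparse systems with unit noise and bounded Lipschitz Jacobians, action certifies the graph of a regular candidate at scale $D^{-1/3}$ under a fixed integrated signal margin. No coverage condition is needed. Additional smoothness alone does not improve the order, whereas an $\ell^1$ gradient bound on the candidate removes the dimension.

These are worst-case oracle statements in observed coordinates. The examples use hubs and dense candidates, and we make no claim about trained networks or learned diffusion. One rate remains open. For infinitely smooth drifts whose speeds have uniformly Gaussian tails, our results place the least omission cost between $cD^{-1/4}$ and $CD^{-1/5}$.

## Reproducibility Statement

The appendices contain the proofs and state the external results they use. No claim depends on computation.

## AI Use Statement

An AI system produced the results and the text. The proofs have not been formally verified.

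## A Integration by Parts and Structural Recovery

After enlarging $L$, we may take $\beta=\beta_*$ in Appendices A.1 and A.2. We may also assume there that $\mu$ is smooth, with bounded derivatives of every positive order. Mollification preserves the parent sets and derivative bounds. At fixed $D$, the mollified drifts and solutions converge uniformly. Thus Assumption 3.2, when imposed, eventually holds with $2L$, and inequalities for $F\in C_b^1$ pass to the limit.

Write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm, $P_u$ for the Brownian heat semigroup, and $(\nabla\mu)_{lb}=\partial_b\mu_l$. Let $B_r=\nabla\mu(Z_r)$, and let $J_{r,s}$ be the Jacobian of the flow from time $r$ to time $s$. Then
$$\partial_sJ_{r,s}=B_sJ_{r,s},\qquad\partial_rJ_{r,s}=-J_{r,s}B_r,\qquad J_{r,r}=I.$$
Set $A_{lb}=L\mathbf 1\{b\in\mathrm{pa}(l)\}$. Entry by entry,
$$|B_r|\le A,\qquad|J_{r,s}|\le e^{TA},\qquad|\partial_rJ_{r,s}|\le e^{TA}A. \tag{2}$$
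These deterministic majorants have row sums at most $C$.

The Malliavin derivative is $\mathcal D_rZ_s=J_{r,s}\mathbf 1_{r\le s}$, with $Z_0$ treated as a parameter. For $u\in\mathbb D^{1,2}(L^2)$ and $G\in\mathbb D^{1,2}$, the Skorokhod integral satisfies
$$\mathbb E\langle\mathcal DG,u\rangle=\mathbb E[G\,\delta(u)],\qquad
\mathbb E\,\delta(u)^2=\mathbb E\!\int|u_r|^2dr+\mathbb E\!\iint\operatorname{tr}(\mathcal D_qu_r\,\mathcal D_ru_q)\,dq\,dr. \tag{3}$$
For adapted $u$ it is the Itô integral (Nualart, 2006, Section 1.3).

### A.1 Differentiating along a vector field

**Lemma A.1.** *Let $0<s\le T$, and let $V:\mathbb R^D\to\mathbb R^D$ and $G:\mathbb R^D\to\mathbb R$ be $C_b^1$. They may depend, with uniform bounds, on randomness independent of $(Z_0,W_{[0,s]})$. Put*
$$[V]_p=\max_l\Big(\|V_l(Z_s)\|_p+\sum_b\|\partial_bV_l(Z_s)\|_p\Big).$$
*Under Assumption 3.1,*
$$|\mathbb E(V\cdot\nabla G)(Z_s)|\le Cs^{-1}\sqrt D\,[V]_p\,\|G(Z_s)\|_2,$$
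*where $p=2$ if $\beta\ge2$, and $p=\infty$ if $1<\beta<2$.*

*Proof.* Evaluate $V$ and $\nabla V$ at $Z_s$. Let $K_r=I-rB_r$ and $u_r=K_rV$ for $r\le s$. Since $\partial_r(rJ_{r,q})=J_{r,q}K_r$,
$$\int_0^qJ_{r,q}K_r\,dr=qI. \tag{4}$$
By (3), $s\,\mathbb E(V\cdot\nabla G)(Z_s)=\mathbb E[G(Z_s)\delta(u)]$. It suffices to prove $\mathbb E\,\delta(u)^2\le CD[V]_p^2$.

With $(H_r)_{lb}=\sum_a\partial_a\partial_b\mu_l(Z_r)V_a$, the chain rule gives
$$\mathcal D_qu_r=K_r(\nabla V)J_{q,s}-r\mathbf 1_{q<r}H_rJ_{q,r}.$$
Insert this in (3). The product of the two terms containing $H$ vanishes, because it requires both $q<r$ and $r<q$. Applying (4) to the other products yields
$$\mathbb E\,\delta(u)^2=\mathbb E\!\int_0^s|K_rV|^2dr+s^2\,\mathbb E\operatorname{tr}\big((\nabla V)^2\big)-2\,\mathbb E\sum_{b,m,a}(\partial_mV_b)\,\Gamma_{mab}\,V_a, \tag{5}$$
where
$$\Gamma_{mab}=\sum_l\int_0^sr^2(J_{r,s})_{ml}\,\partial_a\partial_b\mu_l(Z_r)\,dr .$$
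The first term of (5) is at most $CD[V]_2^2$ by (2). So is the second, since $\operatorname{tr}((\nabla V)^2)\le\sum_{l,b}|\partial_bV_l|^2$.

Suppose $\beta\ge2$. By (2) and sparsity, $|\Gamma_{mab}|\le\bar\Gamma_{mab}$ for deterministic numbers with $\sum_{a,b}\bar\Gamma_{mab}\le C$. The last term of (5) is therefore at most
$$2\sum_{b,m}\|\partial_mV_b\|_2\sum_a\bar\Gamma_{mab}\|V_a\|_2\le CD[V]_2^2 .$$

Suppose $1<\beta<2$. The same calculation with $[V]_\infty$ applies once we show $\sum_{a,b}\mathbb E|\Gamma_{mab}|\le C$. Let $N_r^{lab}=\int_0^r\partial_a\partial_b\mu_l(Z_q)\,dq$, which vanishes unless $a,b\in\mathrm{pa}(l)$. Integration by parts in time gives
$$\Gamma_{mab}=s^2N_s^{mab}-\sum_l\int_0^s\partial_r(r^2J_{r,s})_{ml}\,N_r^{lab}\,dr .$$
By (2), it remains to prove $\mathbb E|N_r^{lab}|\le C$.

Condition on $Z_0$, and let $\bar z$ solve $\bar z'=\mu(\bar z)$ from $Z_0$. The process $Z-\bar z$ has drift $d_q=\mu(Z_q)-\mu(\bar z_q)$. Gronwall's inequality for $\max_l\mathbb E|Z_{q,l}-\bar z_{q,l}|$ gives $\mathbb E|d_{q,l}|\le C$. Define
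$$\phi(q,x)=\int_q^r(P_{q'-q}\,\partial_a\partial_b\mu_l)(\bar z_{q'}+x)\,dq'.$$
The function $\partial_b\mu_l$ is bounded, is $(\beta-1)$-Hölder, and has at most $k$ arguments. Differentiating the Gaussian kernel gives
$$|P_u\partial_a\partial_b\mu_l|\le Cu^{-1/2},\qquad|\nabla P_u\partial_a\partial_b\mu_l|\le Cu^{(\beta-3)/2}.$$
Both bounds are integrable at zero. Hence $|\phi|+|\nabla\phi|\le C$, and $\nabla\phi$ has at most $k$ nonzero entries. Itô's formula gives
$$N_r^{lab}=\phi(0,0)+\int_0^r\nabla\phi(q,Z_q-\bar z_q)\cdot(d_q\,dq+dW_q),$$
so $\mathbb E|N_r^{lab}|\le C$. ∎

### A.2 Proof of the Fisher information bound

Fix $F\in C_b^1$ and $0<\tau\le t$, and set $s_0=t-\tau$. On $[s_0,t]$, define $h(s_0+\tau x)=3x^2-2x$. Then
$$h(s_0)=0,\quad h(t)=1,\quad\int h=0,\quad|h|\le1,\quad|h'|\le4/\tau .$$
Let $\mathbf e_i$ be the $i$th basis vector, and split $\partial_i\mu=v+w$ into bounded fields. Integrate
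$$\partial_s\big(h(s)J_{s,t}\mathbf e_i\big)=J_{s,t}\big(h'(s)\mathbf e_i-h(s)\partial_i\mu(Z_s)\big)$$
and pair it with $\nabla F(Z_t)$. The duality in (3) gives
$$\mathbb E\,\partial_iF(Z_t)=\mathbb E\Big[F(Z_t)\int_{s_0}^t\big(h'\mathbf e_i-h\,w(Z_s)\big)\cdot dW_s\Big]-\mathcal R, \tag{6}$$
$$\mathcal R=\int_{s_0}^th(s)\,\mathbb E\big[\nabla F(Z_t)\cdot J_{s,t}v(Z_s)\big]\,ds .$$

Now let $\tau\le t_0/2$ and choose $v=P_\tau\partial_i\mu$. Then $\sup|w_l|\le C\tau^{(\beta-1)/2}$. For $\beta>2$, this uses the vanishing first moment of the Gaussian kernel. The first term of (6) is thus bounded in absolute value by
$$C(\tau^{-1}+D\tau^\beta)^{1/2}\|F(Z_t)\|_2 .$$
We claim that
$$|\mathcal R|\le C_{t_0}(D\tau^\beta)^{1/2}\|F(Z_t)\|_2. \tag{7}$$

**Case $1<\beta\le2$.** Heat smoothing gives $[v]_\infty\le C\tau^{(\beta-2)/2}$. For each $s$, let $G$ be $F$ composed with the flow from $s$ to $t$. It depends only on noise after time $s$, and
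$$(v\cdot\nabla G)(Z_s)=\nabla F(Z_t)\cdot J_{s,t}v(Z_s).$$
Apply Lemma A.1 and integrate over the window to obtain (7). This case does not use Assumption 3.2.

**Case $2<\beta\le3$, with bounded mean speed.** Let $\Phi_s$ be the flow map from $s_0$ to $s$. Put
$$M_s=(\nabla\Phi_s)^{-1},\qquad G=F\circ\Phi_t,\qquad V_s=M_s\,(v\circ\Phi_s)-v .$$
These depend only on noise after $s_0$. Since $J_{s,t}=(\nabla\Phi_t\,M_s)(Z_{s_0})$ and $\int h=0$,
$$\mathcal R=\int_{s_0}^th(s)\,\mathbb E(V_s\cdot\nabla G)(Z_{s_0})\,ds .$$
By Lemma A.1 at time $s_0$, it suffices to show $[V_s]_2\le C\tau^{(\beta-2)/2}$.

For an array of functions, let $\|U\|_{\rm row}=\max_l\sum_{a,b,\dots}\sup|U_{lab\cdots}|$, with suprema over state and noise. This norm is submultiplicative for the products in the chain rule. Sparsity bounds it by $C$ for $\nabla\mu$, $\nabla^2\mu$, $v$, and $\nabla v$. Apply Gronwall's inequality to
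$$\partial_s\nabla\Phi_s=(\nabla\mu\circ\Phi_s)\nabla\Phi_s,\qquad\partial_sM_s=-M_s(\nabla\mu\circ\Phi_s),$$
and to the spatial derivative of the second equation. This gives
$$\|\nabla\Phi_s-I\|_{\rm row}+\|M_s-I\|_{\rm row}+\|\nabla M_s\|_{\rm row}\le C\tau .$$
Consequently,
$$[V_s]_2\le C\tau+\max_l\Big(\|v_l(Z_s)-v_l(Z_{s_0})\|_2+\sum_{b\in\mathrm{pa}(l)}\|\partial_bv_l(Z_s)-\partial_bv_l(Z_{s_0})\|_2\Big).$$
Each difference is at most $C\sum_{a\in\mathrm{pa}(l)}\Delta_a^{\beta-2}$ in absolute value, where $\Delta_a=\min(1,|Z_{s,a}-Z_{s_0,a}|)$. Since $\min(1,x^2)\le|x|$,
$$\mathbb E\Delta_a^2\le2\tau+2\int_{s_0}^s\mathbb E|\mu_a(Z_r)|\,dr\le C\tau .$$
Jensen's inequality gives the required bound on $[V_s]_2$, and hence (7).

In both cases $I_i(t)\le C_{t_0}(\tau^{-1}+D\tau^\beta)$. Take $\tau=\frac12t_0D^{-1/(1+\beta)}$. ∎

### A.3 From action to integrated sensitivity

Let $f=\tilde\mu_j-\mu_j$. Suppose that $\tilde\mu$ is regular, or that $\partial_i\tilde\mu_j\equiv0$. In either case, $\partial_if$ is bounded by $2L$ and is $\nu$-Hölder in $z_i$ with constant $2L$.

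Take $\epsilon>0$ with $\|f\|_\rho\le\epsilon$, and define
$$\psi(z)=\frac{f(z+\epsilon\mathbf e_i)-f(z)}\epsilon,\qquad F=\psi f .$$
Then $|\psi|\le2L$, $|\psi-\partial_if|\le2L\epsilon^\nu$, and $|\partial_i\psi|\le2L\epsilon^{\nu-1}$. Use the identity
$$(\partial_if)^2=\partial_iF-f\,\partial_i\psi+\partial_if\,(\partial_if-\psi)$$
after time $t_0$, and the bound $|\partial_if|\le2L$ before it. This gives
$$\|\partial_if\|_\rho^2\le Ct_0+C\epsilon^\nu+\frac1T\int_{t_0}^T\mathbb E\,\partial_iF(Z_t)\,dt. \tag{8}$$
For almost every $t$, both $F(Z_t)$ and $\partial_iF(Z_t)$ are square integrable. Multiplying by expanding smooth cutoffs extends Theorem 4.2 to this $F$. The last term of (8) is then at most $C_{t_0}D^{\gamma/2}\epsilon$.

Choose $t_0$ so that $Ct_0\le\eta^2/2$. Then take $\epsilon=c'_\eta D^{-\gamma/2}$ with $c'_\eta$ small enough that the other terms sum to at most $\eta^2/2$. Since $\|f\|_\rho^2\le2\mathcal A/T$, this proves the implication in Theorem 4.3. Thresholding succeeds because $|S_{ij}(\tilde\mu)-S_{ij}(\mu)|\le\|\partial_if\|_\rho$.

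If the candidate omits an edge of strength at least $\frac12$, then $\|\partial_if\|_\rho\ge\frac12$. Taking $\eta=\frac14$ proves the lower bound in Theorem 4.1. ∎

### A.4 Proof of the input-group bound

Use (6) with $v=\partial_i\mu$ and $w=0$. By (2), every entry of $J_{s,t}v$ is bounded by $C$. For $t\ge\tau$, it follows that
$$|\mathbb E\,\partial_iF(Z_t)|\le C\tau^{-1/2}\|F(Z_t)\|_2+C\tau\,\mathbb E|\nabla F(Z_t)|_{\ell^1}.$$
Cutoffs extend this to $F=\psi f$ from Appendix A.3. Here $|\nabla f|_{\ell^1}\le\Lambda+kL$, so $|\nabla F|_{\ell^1}\le C_\Lambda(1+|f|/\epsilon)$. With $t_0=\tau$, inequality (8) becomes
$$\|\partial_if\|_\rho^2\le C_\Lambda(\tau+\epsilon^\nu+\epsilon\tau^{-1/2}).$$
If $2\mathcal A<T$, take $\tau=T\epsilon^{2/3}$ and let $\epsilon$ decrease to $(2\mathcal A/T)^{1/2}$. Otherwise use $|\partial_if|\le2L$. ∎

## B Analysis of the Constructions

### B.1 Clock sensors

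Fix a smooth function $\chi$ supported in $[-2,2]$, with $|\chi(x)|\le|x|$ and $\chi(x)=x$ on $[-1,1]$. Fix a smooth even function $w$ supported in $[-1,1]$, with $w(0)=1/\pi$. Its transform $\hat w(u)=\int w(x)\cos(ux)\,dx$ decays rapidly, and $\int_0^\infty\hat w=1$.

Let $\varphi$ be the standard normal density. For $n\ge1$ and $0<p\le1$, put
$$\Omega(\xi)=n\chi(\xi/p),\qquad\psi(\xi)=\frac{n\,w(\xi/p)}{p\,\varphi(\xi)} .$$
For standard normal $\xi$,
$$\mathbb E[\psi(\xi)\cos(s\Omega(\xi))]=n\hat w(ns),\qquad\mathbb E\psi(\xi)^2\le Cn^2/p,\qquad\mathbb E|\Omega(\xi)|\le4np. \tag{9}$$

Draw independent standard normal labels $\xi_1,\dots,\xi_N$, and run (1) in stationarity with $\omega_l=\Omega(\xi_l)$. Use the decoder
$$g=\frac2N\sum_l\psi(\xi_l)\,Y_l\cos\Theta_l .$$
For one sensor,
$$Y_0=\int_0^\infty e^{-s}\sin X_{-s}\cos\Theta_{-s}\,ds+\zeta,$$
where $\zeta\sim\mathcal N(0,\frac12)$ is independent of $X,\Theta,\xi$. The angle $\Theta_0$ is uniform and independent of $\xi$ and the increments of $\Theta$. Therefore
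$$\mathbb E[2\psi(\xi)\cos\Theta_0\cos\Theta_{-s}]=\mathbb E[\psi(\xi)\cos(\Theta_0-\Theta_{-s})]=e^{-s/2}n\hat w(ns). \tag{10}$$
Conditioning on the path $X$, we obtain
$$\big\|\mathbb E[g\mid X]-\sin X_0\big\|_2\le\int_0^\infty n|\hat w(ns)|\,\big\|e^{-3s/2}\sin X_{-s}-\sin X_0\big\|_2\,ds\le Cn^{-1/2},$$
since the norm inside the integral is at most $\frac32s+\sqrt s$. Given $X$, the summands of $g$ are independent, and $|Y_0|\le1+|\zeta|$. By (9),
$$\mathbb E(g-\sin X_0)^2\le C\Big(\frac1n+\frac{n^2}{pN}\Big). \tag{11}$$

**Part (a).** Take $p=1$ and $n=N^{1/3}$. Fix a realization of the labels whose error is at most the average in (11). The system lies in $\mathcal F_{2N+2}$. The edges $X\to Y_l$ and $\Theta_l\to Y_l$ have strength $\frac12$, and the self-edges of the $Y_l$ have strength $1$.

In the decoder, replace $Y_l$ by $b\chi(Y_l/b)$ with $b=N^{1/12}$. Since $|\psi|\le Cn$ and $Y_l$ has Gaussian tails, this changes $g$ by at most $Cne^{-cb^2}$ in $L^2$. Every first and second partial derivative of the new decoder is at most $Cnb/N$. Its Hessian is block diagonal with $2\times2$ blocks. Hence
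$$|\nabla g|+\|\nabla^2g\|_{\rm op}\le Cnb/\sqrt N=CN^{-1/12}.$$

**Part (b).** Take $n=N^{1/4}$ and $p=1/n$. Turn each label into a slow stationary coordinate by setting $\xi_l=U_l/R$, where
$$dU_l=-\frac{U_l}{2R^2}\,dt+dW,\qquad d\Theta_l=\Omega(U_l/R)\,dt+dW .$$
Each $\xi_l(t)$ is standard normal, so the variance bound is unchanged. The right side of (10) becomes
$$e^{-s/2}\,\mathbb E\Big[\psi(\xi(0))\cos\int_{-s}^0\Omega(\xi(r))\,dr\Big].$$
Since $\mathbb E|\xi(r)-\xi(0)|^2\le|r|/R^2$, this converges boundedly to its former value as $R\to\infty$. Dominated convergence gives (11) for large $R$, and the error is at most $CN^{-1/4}$.

For large $R$, the new drift components satisfy Assumption 3.1. The mean speeds of $U_l$, $\Theta_l$, and $Y_l$ are at most $1$, $4$, and $3$, respectively. Thus Assumption 3.2 holds. ∎

### B.2 Phase sensors

Fix an integer $M\ge0$. For $m=0,\dots,M$, put
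$$q_m=4^m,\qquad\omega_m=2^{m+M},\qquad\epsilon_m=q_m/\omega_m=2^{m-M}.$$
Level $m$ consists of $N_m=\lceil\omega_m^{2+2\beta}\epsilon_m^{-2}\rceil$ sensors
$$dY=\omega_m^{-\beta}\sin(q_mX-\omega_mY)\,dt+dW .$$
Since $q_m\le\omega_m$, Assumption 3.1 holds. Since $\omega_m=4^M\epsilon_m$, the number of coordinates is at most
$$2+2\cdot16^{M(1+\beta)}\sum_m\epsilon_m^{2\beta}\le C\,16^{M(1+\beta)} .$$

**One level.** Start all angles independently and uniformly, and suppress $m$. Let $c_r(t)=\mathbb E[e^{\mathrm ir\omega Y_t}\mid X]$, conditioning on the whole source path. For $r\ge1$, Itô's formula gives $c_r(0)=0$ and
$$c_r'=-\tfrac12r^2\omega^2c_r+\tfrac12r\omega^{1-\beta}\big(e^{\mathrm iqX}c_{r-1}-e^{-\mathrm iqX}c_{r+1}\big).$$
As $|c_r|\le1$, the equation for $r=2$ implies $|c_2|\le\omega^{-1-\beta}$. The equation for $r=1$ gives
$$\omega^{1+\beta}c_1(t)=\int_0^t\tfrac12\omega^2e^{-\omega^2s/2}\big(e^{\mathrm iqX_{t-s}}-e^{-\mathrm iqX_{t-s}}c_2(t-s)\big)\,ds .$$
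For $t\ge1$, its $L^6$ distance from $e^{\mathrm iqX_t}$ is at most $C(q/\omega+\omega^{-1-\beta}+e^{-\omega^2/2})\le Cq/\omega$.

Let $E_m$ be the average of $\omega_m^{1+\beta}e^{\mathrm i\omega_mY_t}$ over level $m$. The sensors are independent given $X$, so the sampling error in $L^6$ is at most $C\omega_m^{1+\beta}N_m^{-1/2}\le C\epsilon_m$. Call level $m$ *good* if $|E_m-e^{\mathrm iq_mX_t}|\le\frac12$. By Markov's inequality, it is bad with probability at most $C\epsilon_m^6$.

**Combining levels.** Work on the circle, with $\arg0=0$. Set $\hat x_0=\arg E_0$. For $m\ge1$, let $\hat x_m$ be a solution of $4^mx=\arg E_m$ nearest to $\hat x_{m-1}$. The step from $\hat x_{m-1}$ to $\hat x_m$ has length at most $\pi4^{-m}$.

If levels $0,\dots,m$ are good, then $\hat x_m$ is within $\frac\pi64^{-m}$ of $X_t$. Indeed, a good level has a solution that close to $X_t$. By induction, this solution is within $\frac{5\pi}64^{-m}$ of $\hat x_{m-1}$, so it is the nearest one.

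If the first bad level is $m$, summing the later steps shows that $\hat x_M$ is within $C4^{-m}$ of $X_t$. Hence $g=\sin\hat x_M$ has error at most
$$C16^{-M}+C\sum_m16^{-m}\epsilon_m^6=C16^{-M}\Big(1+\sum_m\epsilon_m^2\Big)\le C16^{-M}.$$
The system is a smooth elliptic diffusion on a torus, so its law converges in total variation to the invariant law. Letting $t\to\infty$ gives the same bound in stationarity. Choose the largest $M$ for which the coordinate bound is at most $D$. ∎

### B.3 Reference sources

We use two published estimates.

- Let $\zeta_1,\dots,\zeta_M$ be i.i.d. centered vectors in a separable Hilbert space, with covariance $\Gamma$ and $\mathbb Ee^{\langle v,\zeta_1\rangle}\le e^{\langle v,\Gamma v\rangle}$ for all $v$. Suppose $\|\Gamma\|\le1$, $\operatorname{tr}\Gamma\le r$, and $1\le r\le M$. Then $\|M^{-1}\sum_a\zeta_a\otimes\zeta_a-\Gamma\|\le C\sqrt{r/M}$ with probability at least $1-e^{-r}$ (Koltchinskii & Lounici, 2017, Theorem 9).
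- An $M\times M$ matrix of independent standard normals has norm at most $3\sqrt M$ with probability at least $1-e^{-M/2}$ (Davidson & Szarek, 2001).

**The system.** For an integer $n\ge1$, set $\lambda=n^{-2}$ and $M=C_1n$, where $C_1\ge18$ is a large absolute integer. Take independent stationary Brownian angles $X^0=X,X^1,\dots,X^M$. For each $1\le a\le M$ and $0\le b\le M$, include $n^3$ stationary sensors
$$dY=(-Y+\sin X^a\sin X^b)\,dt+dW .$$
There are at most $Cn^5$ coordinates. Each speed is bounded by $2$ plus the absolute value of an $\mathcal N(0,\frac12)$ variable.

In $\mathcal H=L^2((0,\infty),e^{-s}ds)$, let $\phi_a(s)=\sin X^a_{-s}$, and put $y_a=\sin X_0^a$. At time zero, the average of the sensors for $(a,b)$ is
$$\bar Y_{ab}=\langle\phi_a,\phi_b\rangle+\eta_{ab}.$$
The $\eta_{ab}$ are independent $\mathcal N(0,1/(2n^3))$ variables, independent of the sources. The decoder sees $\bar Y$ and $y=(y_1,\dots,y_M)$, and must predict $y_0$.

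**The covariance of a history.** Let $\phi$ be one history and $\Sigma$ its covariance. In reversed time, the angle is driven by a Brownian motion $W'$, and
$$\phi(s)=e^{-s/2}\sin X_0+\int_0^se^{-(s-r)/2}\cos X_{-r}\,dW'_r .$$
Thus $\langle v,\phi\rangle=c_v\sin X_0+\int_0^\infty f_v(r)\cos X_{-r}\,dW'_r$ for deterministic $c_v,f_v$. Its variance is $\frac12(c_v^2+\int f_v^2)$. Hoeffding's lemma and the exponential martingale give $\mathbb Ee^{\langle v,\phi\rangle}\le e^{\langle v,\Sigma v\rangle}$.

For each integer $0\le r\le\log n$, divide $[r,r+1)$ into $\lceil ne^{-r/2}\rceil$ equal intervals. Let $\Pi$ be the orthogonal projection onto the span of their indicators. Its rank is at most $Cn$. Since $\mathbb E(\phi(s)-\phi(s'))^2\le|s-s'|$ and $|\phi|\le1$,
$$\mathbb E\|\phi-\Pi\phi\|^2\le\sum_{r\ge0}e^{-r}\frac{e^{r/2}}n+\frac1n\le\frac Cn .$$
It follows that
$$\operatorname{tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big)\le\operatorname{rank}\Pi+\lambda^{-1}\mathbb E\|\phi-\Pi\phi\|^2\le Cn .$$

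Define $Q:\mathcal H\to\mathbb R^M$ by $(Qv)_a=M^{-1/2}\langle\phi_a,v\rangle$, and let $E=(\eta_{ab}/M)_{a,b\ge1}$. Apply the first cited estimate to $(\Sigma+\lambda)^{-1/2}\phi_a$, with $C_1$ large enough that the deviation is at most $\frac12$. Apply the second to $E$. With probability at least $1-2e^{-n}$,
$$\Sigma\preceq2Q^*Q+\lambda,\qquad\|E\|\le\frac3{\sqrt{2Mn^3}}\le\frac\lambda2. \tag{12}$$

**The decoder.** The matrix $QQ^*+E=(\bar Y_{ab}/M)_{a,b\ge1}$ is visible. Define
$$\theta=(QQ^*+E+\lambda)^{-1}\frac y{\sqrt M},\qquad\hat y=\frac1{\sqrt M}\sum_{a=1}^M\theta_a\bar Y_{a0},$$
with $\theta=0$ if the matrix is singular. It is invertible on the event (12). Let $g$ be $\hat y$ clipped to $[-1,1]$.

Put $v_0(s)=ne^s\mathbf 1_{[0,1/n]}(s)$. Then $\|v_0\|^2\le3n$ and $\mathbb E(y_a-\langle v_0,\phi_a\rangle)^2\le1/n$. Set
$$d=\frac y{\sqrt M}-Qv_0,\qquad\Delta=\lambda\|v_0\|^2+|d|^2,\qquad\hat v=Q^*\theta,$$
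so that $\mathbb E\Delta\le4/n$. On (12), the equation for $\theta$ reads
$$Q(\hat v-v_0)+(\lambda+E)\theta=d. \tag{13}$$
Pair it with $\theta$ to obtain
$$\|\hat v\|^2+\tfrac\lambda2|\theta|^2\le\langle\hat v,v_0\rangle+\theta\cdot d\le\tfrac12\|\hat v\|^2+\tfrac12\|v_0\|^2+\tfrac\lambda4|\theta|^2+\lambda^{-1}|d|^2 .$$
Hence $\lambda\|\hat v\|^2+\lambda^2|\theta|^2\le C\Delta$. Equation (13) then gives $|Q(\hat v-v_0)|^2\le C\Delta$, and (12) gives
$$\langle\hat v-v_0,\Sigma(\hat v-v_0)\rangle\le C\Delta .$$

Finally,
$$\hat y-y_0=\langle\hat v-v_0,\phi_0\rangle+\big(\langle v_0,\phi_0\rangle-y_0\big)+M^{-1/2}\sum_a\theta_a\eta_{a0}.$$
The path $X^0$ and the noises $\eta_{a0}$ are independent of $(Q,E,y)$. Given $(Q,E,y)$ satisfying (12), the three terms have second moments at most $C\Delta$, $1/n$, and $|\theta|^2/(2Mn^3)\le C\Delta$. Outside (12), the squared error of $g$ is at most $4$. Therefore
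$$\mathbb E(g-y_0)^2\le C/n+8e^{-n}\le C/n .$$
Taking $n$ of order $D^{1/5}$ proves Theorem 5.3. ∎
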